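# Shapley Attributions in Almost Linear Time for FANOVA Gaussian Processes, with a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A FANOVA Gaussian process (GP) models interactions of every order among $d$ features, and its Shapley values are Gaussian random variables. Mohammadi et al. compute their means with $O(nd^2)$ operations for $n$ training points. Known convolution techniques reduce this to $O(nd\log^2 d)$, without control of relative rounding error. We determine how the cost depends on the requested precision. For arbitrary order variances and signed kernel values, all $d$ means can be computed to componentwise accuracy $\epsilon$ with $O(nd(\log\log(d/\epsilon))^2)$ operations. The number of nonscalar multiplications, divisions and comparisons is $O(nd\log\min\{d,\log(d/\epsilon)\})$, and we prove that this is *optimal* for every $\epsilon\le(nd)^{-2}$. A second implementation takes $O(nd\log(d/\epsilon))$ floating-point operations at $O(\log(d/\epsilon))$ bits of precision, and its guarantee includes rounding. We derive corresponding results for variances, covariances and global explanations.

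## 1 Introduction

An explanation is most useful when it can accompany every prediction, so it should not cost much more than the prediction does. Shapley values average over exponentially many coalitions of features. They can meet this requirement only if the model has structure to exploit.

*FANOVA GPs* [1, 2] have such structure. They contain one orthogonal component for each feature subset, with a learned variance for each interaction order. Mohammadi, Muandet, Tiddi, ten Teije and Chau [3] expressed the moments of the stochastic Shapley values [4] of these models through elementary symmetric polynomials (ESPs). Their main theorem leads to an $O(nd^2)$ recursion, which their algorithm runs for each feature. The prefix–suffix scheme of PKeX-Shapley [5] delivers all features at that cost.

Two routes to faster algorithms are known. QuadraSHAP [6] uses Gauss–Legendre quadrature for product games, with an instance-dependent number of nodes, and ShapleyOG [7] extends this to covariances under a product kernel. Both rely on the Beta integral for the Shapley weights, which has no counterpart for arbitrary learned order variances. The second route is the convolution tree of Tarlow et al. [8] for cardinality potentials. It evaluates exactly the sums needed here, giving $O(nd\log^2d)$ operations in exact arithmetic, the best general bound we know of. However, the rounding error of a fast convolution scales with its largest coefficient. ESPs range over exponentially different sizes, and the order variances may emphasize the smallest.

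We go below both bounds, with no assumption on the weights or on the signs and sizes of the kernel values. Our contributions are the following.

1. **Explaining faster.** We obtain all local attributions with $O((\log\log(d/\epsilon))^2)$ operations per kernel value, and likewise for global attributions.
2. **Explaining stably.** We give a floating-point version with $O(\log(d/\epsilon))$ operations per kernel value and a full rounding analysis.
3. **Explaining optimally.** We show that the number of nonscalar operations is optimal at every precision from $(nd)^{-2}$ down to exact computation.

At inverse-polynomial accuracy, the cost per kernel value therefore falls from $d$ in [3, 5], and $\log^2d$ in [8], to $(\log\log d)^2$. No exact algebraic algorithm can achieve this.

## 2 Preliminaries

**Notations.** The feature set is $\mathcal D=\{1,\dots,d\}$ with $d\ge2$. Training point $a\in\{1,\dots,n\}$ has coordinates $x_{aj}$, the targets are $\mathbf y$, and $\mathbf x$ is the input to be explained. For $\mathbf z\in\mathbb R^d$ and $\mathcal S\subseteq\mathcal D$, we write $\mathbf z^{\mathcal S}=\prod_{j\in\mathcal S}z_j$.

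### 2.1 FANOVA Gaussian process

The features are independent with laws $\gamma_j$. Each has a positive semidefinite kernel $\tilde k_j$ with $\int\tilde k_j(x,x')\,\gamma_j(dx')=0$. The prior is $f=\sum_{\mathcal S}f_{\mathcal S}$, where the $f_{\mathcal S}$ are independent centered GPs with kernels $\sigma^2_{|\mathcal S|}\prod_{j\in\mathcal S}\tilde k_j$. Let $\mathbf K$ be the kernel matrix of $f$ on the training inputs and $\sigma_{\rm obs}^2>0$ the noise variance. Put
$$\Sigma=\mathbf K+\sigma_{\rm obs}^2I,\qquad \boldsymbol\alpha=\Sigma^{-1}\mathbf y,\qquad R=1+\operatorname{tr}\mathbf K/\sigma_{\rm obs}^2,\qquad Y=(\mathbf y^\top\Sigma^{-1}\mathbf y)^{1/2}.$$
We assume that $\boldsymbol\alpha$ and $\Sigma^{-1}$ are available from training.

### 2.2 Stochastic Shapley values

The game $\mathcal S\mapsto\sum_{\mathcal T\subseteq\mathcal S}f_{\mathcal T}(\mathbf x_{\mathcal T})$ has Shapley values $\phi_i=\sum_{\mathcal S\ni i}f_{\mathcal S}(\mathbf x_{\mathcal S})/|\mathcal S|$. Their moments are built from the sums
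$$g_i(\mathbf z;\mathbf w)=\sum_{\mathcal S\ni i}w_{|\mathcal S|}\,\mathbf z^{\mathcal S}.$$
Let $z_j^{(a)}=\tilde k_j(x_j,x_{aj})$, $z_j^{(0)}=\tilde k_j(x_j,x_j)$, $w_q=\sigma_q^2/q$ and $w'_q=\sigma_q^2/q^2$. By [3, Theorem 6], the posterior mean and variance of $\phi_i$ are
$$\xi_i=\boldsymbol\ell_i^\top\boldsymbol\alpha,\qquad v_i=v_i^0-\boldsymbol\ell_i^\top\Sigma^{-1}\boldsymbol\ell_i.\tag{1}$$
Here $\boldsymbol\ell_i=(g_i(\mathbf z^{(a)};\mathbf w))_{a=1}^n$ is the prior covariance of $\phi_i$ with $f$ at the training inputs, and $v_i^0=g_i(\mathbf z^{(0)};\mathbf w')$ is its prior variance.

**Definition 1.** Let $\bar g_i=\sum_{\mathcal S\ni i}|w_{|\mathcal S|}\mathbf z^{\mathcal S}|$. Numbers $\hat g_1,\dots,\hat g_d$ are *$\epsilon$-accurate* if $|\hat g_i-g_i|\le\epsilon\bar g_i$ for every $i$.

For nonnegative data this means relative error $\epsilon$ in every output, however small that output is. For signed data it is the usual form of the rounding bound for a stable summation.

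### 2.3 Cost model

An *operation* is an addition, subtraction, multiplication, division or comparison of reals. It is *nonscalar* unless it is an addition, a subtraction or a multiplication by a constant. Powers of two and constants depending only on $d$ and $\epsilon$ are available in advance. The signs and binary exponents of the inputs are given, as in a floating-point format. We do not count sorting the exponents, which takes linear time by radix sort when they have $O(\log d)$ bits. Floating-point statements refer to the standard model without overflow or underflow [9].

A *polynomial task of size $N$* is one of the following:

- multiplying two polynomials of degree at most $N$;
- multiplying $N$ linear factors;
- evaluating a polynomial of degree at most $N$ at $N$ points;
- forming the first $N$ power sums of $N$ numbers.

We use three classical results.

**(F1)** A polynomial task takes $O(N\log^2N)$ operations, $O(N\log N)$ of them nonscalar [10, Chapters 2–3]. Schoolbook methods take $O(N^2)$.

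**(F2)** Reverse-mode differentiation turns a division-free straight-line program for a polynomial into one for its gradient. Both operation counts grow by at most a constant factor [11].

**(F3)** If an algebraic computation tree decides a subset of $\mathbb R^N$ with at most $h$ nonscalar operations on each path, the subset has at most $2^{O(N+h)}$ connected components [12].

## 3 Explaining locally at the optimal cost

For $0\le\epsilon<1$, set
$$\beta=\min\{d,\ \log_2(8d/\epsilon)\},$$
with $\beta=d$ when $\epsilon=0$. Our main result is the following.

**Theorem 2.** *For all $\mathbf z,\mathbf w\in\mathbb R^d$, $\epsilon$-accurate values of all $d$ sums $g_i(\mathbf z;\mathbf w)$ can be computed deterministically*

1. *with $O(d\log^2\beta)$ operations, of which $O(d\log\beta)$ are nonscalar;*
2. *for $\epsilon>0$, with $O(d\beta)$ floating-point operations on $O(\log(d/\epsilon))$-bit significands, rounding errors included.*

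*The implied constants are absolute.*

At $\epsilon=0$, part 1 recovers the bound of [8]. For the GP, the accuracy of Definition 1 makes the errors small compared with the posterior uncertainty itself.

**Theorem 3.** *Given the kernel values, estimates $\hat\xi_i$ of all $d$ means can be computed with $O(nd\log^2\beta)$ operations, $O(nd\log\beta)$ of them nonscalar. Estimates $\hat v_i$ of all variances additionally need only the $O(n^2d)$ operations for the quadratic forms in (1). They satisfy*
$$|\hat\xi_i-\xi_i|\le\epsilon\sum_a|\alpha_a|\,\bar g_i(\mathbf z^{(a)};\mathbf w),\tag{2}$$
$$|\hat\xi_i-\xi_i|\le\epsilon RY\sqrt{v_i},\qquad|\hat v_i-v_i|\le4\epsilon R^2v_i.\tag{3}$$

Absorbing $R$ and $Y$ into $\epsilon$ changes the cost only inside a double logarithm.

**Covariances.** By [3, Proposition 4], the posterior covariance of $\phi_i$ and $\phi_j$ is $v_{ij}^0-\boldsymbol\ell_i^\top\Sigma^{-1}\boldsymbol\ell_j$, where $v_{ij}^0=\sum_{\mathcal S\ni i,j}w'_{|\mathcal S|}(\mathbf z^{(0)})^{\mathcal S}$. Algorithm 1 of [3] spends order $d^2$ operations on each $v_{ij}^0$. An identity known from conditional Poisson sampling [13] removes this cost.

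**Proposition 4.** *After $O(d\log^2d)$ operations, each $v_{ij}^0$ is available exactly in $O(1)$ operations.*

**Optimality.** The nonscalar count in Theorem 3 cannot be improved.

**Theorem 5.** *There are absolute constants $c,d_0>0$ with the following property. Let $n\ge1$, $d\ge d_0$ and $0\le\epsilon\le(nd)^{-2}$. There exist order variances, a vector $\boldsymbol\alpha$, and fixed signs and exponents of the kernel values, for which every algebraic computation tree that maps the kernel values to estimates satisfying (2) needs at least $c\,nd\log\beta$ nonscalar operations in the worst case.*

The order $d\log d$ is classical for exact ESPs [10, 11]. Theorem 5 determines how much of that cost survives approximation. Its proof uses only $\sum_i\xi_i$, which is the prediction minus a constant. Thus explaining all features has the same nonscalar complexity as predicting to the same accuracy.

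### 3.1 The saddle-point algorithm

The algorithm uses several established ideas. Exponential tilting and saddle-point contours are classical [14, 15], and tilting stabilizes a single Poisson-binomial tail in [16]. Rings adapted to the sizes of a polynomial's coefficients appear in [17]. Series expansions of many-body sums come from the multipole method [18], which was combined with fast polynomial arithmetic in [19].

Our task is to serve all orders and all features at once, with signed data. We do so through a dichotomy. At each order, either almost all the weight lies on coalitions close to the set of largest features, or a short arc of a circle determines the sum.

**Setup.** Delete the features with $z_j=0$, for which $g_j=0$. Define integers $\kappa_j$ by $2^{\kappa_j-1}\le|z_j|<2^{\kappa_j}$, and order the features so that $\kappa_1\ge\dots\ge\kappa_d$. Put
$$b=\lceil\log_2(8d/\epsilon)\rceil\ge4,\qquad\delta=2^{-10b}.$$
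The block length is $B=400b^3$ for part 1 of Theorem 2 and $B=400b$ for part 2. For $\epsilon=0$, take $B=d+1$; the algorithm then consists of (5) alone.

Let
$$P(t)=\prod_j(1+z_jt),\qquad P_i(t)=\prod_{j\ne i}(1+z_jt),\qquad\bar P_i(t)=\prod_{j\ne i}(1+|z_j|t).$$
Write $e_{i,q}$ and $\bar e_{i,q}$ for the coefficients of $t^{q-1}$ in $P_i$ and $\bar P_i$. Then $g_i=z_i\sum_qw_qe_{i,q}$ and $\bar g_i=|z_i|\sum_q|w_q|\bar e_{i,q}$.

For $r>0$, define
$$p_j(r)=\frac{|z_j|r}{1+|z_j|r},\qquad m(r)=\sum_jp_j,\qquad V(r)=\frac{dm}{d\ln r}=\sum_jp_j(1-p_j).$$
The *saddle radius* $r_q$ of an order $q\in\{1,\dots,d\}$ solves $m(r_q)=q-\frac12$. It is used only in the analysis.

The *load* of a scale $k\in\mathbb Z$ is
$$U_k=\sum_j2^{-|\kappa_j+k|}=U_k^++U_k^-,$$
where $U_k^\pm$ collects the features of each sign. The scale is *dense* if $U_k\ge B$ and *sparse* otherwise. Since $\sum_kU_k=3d$, at most $3d/B$ scales are dense.

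**Step 1: assign orders to circles.** For each dense $k$, let $J=\lceil\sqrt{U_k/b}\,\rceil$ and $\rho_l=2^{k+l/J}$. For $0\le l\le J$, compute $\hat m_l$ with $|\hat m_l-m(\rho_l)|\le\frac12$. An order $q$ is *eligible* for the circle of radius $\rho_l$, where $0\le l<J$, if
$$\hat m_l\le q\le\hat m_{l+1}+1.\tag{4}$$
Assign each eligible order to one of its circles. If $r_q\in[\rho_l,\rho_{l+1}]$, then (4) holds. So every unassigned order has $r_q\in[2^k,2^{k+1}]$ for a sparse $k$.

**Step 2: truncate the unassigned orders.** Call $\mathcal S$ *regular* if at most $43B$ of its elements exceed $B\lfloor|\mathcal S|/B\rfloor$.

**Lemma 6.** *For every unassigned $q$ and every $i$, the irregular sets $\mathcal S\ni i$ of size $q$ satisfy $\sum|\mathbf z^{\mathcal S}|\le2^{-b}|z_i|\bar e_{i,q}$.*

Let $\tilde w_q=w_q$ for unassigned orders and $\tilde w_q=0$ for all other integers $q$. For $c=0,B,2B,\dots$ up to $d$, let $A_c(t)=\prod_{j\le c}(z_j+t)$ and $Z_c(t)=\prod_{j>c}(1+z_jt)$. Counting the $h$ features missing up to $c$ and the $h'$ features present after $c$ gives
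$$F(\mathbf z):=\sum_{\mathcal S\text{ regular}}\tilde w_{|\mathcal S|}\mathbf z^{\mathcal S}=\sum_c\ \sum_{\substack{0\le h\le h'\le43B\\h'-h<B}}\tilde w_{c+h'-h}\,[t^h]A_c\,[t^{h'}]Z_c.\tag{5}$$
Step 2 returns $z_i\,\partial F/\partial z_i$ for all $i$, using (F2).

**Step 3: integrate the assigned orders.** On a circle of radius $\rho$ at scale $k$, place $M=16bJ$ nodes $t=\rho e^{\mathrm i\theta}$, with $\theta$ an odd multiple of $\pi/M$. None of them is real. *Keep* a node if
$$U_k^+(1-\cos\theta)+U_k^-(1+\cos\theta)\le64b.\tag{6}$$

**Lemma 7.** *If $q$ is assigned to the circle of radius $\rho$, then for every $i$, summing over the kept nodes of that circle,*
$$\rho^{1-q}\bar P_i(\rho)\le2^{8b}\bar e_{i,q},\qquad\Big|e_{i,q}-\frac1M\sum_tP_i(t)t^{1-q}\Big|\le2\delta\,\rho^{1-q}\bar P_i(\rho).$$

For a kept node, let $W(t)=\sum_qw_qt^{1-q}$, summed over the orders assigned to its circle, and let $\omega_t=P(t)W(t)/M$. Step 3 evaluates, over the kept nodes of all circles,
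$$z_i\sum_t\frac{\omega_t}{1+z_it}.\tag{7}$$

**Lemma 8.** *Suppose $d\ge B$. One can perform Step 1, and evaluate (7) for all $i$ with each $P(t)$ and $(1+z_it)^{-1}$ replaced by a value of relative error at most $\delta$, using $O(d/b)$ polynomial tasks of size $O(b)$ and $O(d+db\sqrt{b/B})$ further operations.*

The output $\hat g_i$ is the sum of the results of Steps 2 and 3.

## 4 Explaining globally in almost linear time

The variance-based Shapley value [20] of $f$ is $\Phi_i(f)=\sum_{\mathcal S\ni i}|\mathcal S|^{-1}\int f_{\mathcal S}^2\,d\gamma$, where $\gamma=\bigotimes_j\gamma_j$. Assume that each $\tau_j=\int\tilde k_j(x,x)\,\gamma_j(dx)$ is finite, and define
$$[\mathbf L_j]_{aa'}=\int\tilde k_j(x,x_{aj})\tilde k_j(x,x_{a'j})\,\gamma_j(dx),\qquad[\mathbf M_i]_{aa'}=\sum_{\mathcal S\ni i}\frac{\sigma_{|\mathcal S|}^4}{|\mathcal S|}\prod_{j\in\mathcal S}[\mathbf L_j]_{aa'}.$$
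Theorems 7 and 8 of [3] evaluate $\Phi_i$ at the posterior mean function as $\boldsymbol\alpha^\top\mathbf M_i\boldsymbol\alpha$, with $O(n^2d^2)$ operations per feature. We accelerate this computation. Following the Bayesian approach of [21], we also compute $\bar\Phi_i=\mathbb E[\Phi_i(f)\mid\mathbf y]$, which accounts for posterior uncertainty.

**Theorem 9.** *Given the $\mathbf L_j$ and $\tau_j$, the values $\boldsymbol\alpha^\top\mathbf M_i\boldsymbol\alpha$ and $\bar\Phi_i$ for all $d$ features can be computed with $O(n^2d\log^2\beta)$ operations, each with error at most $\epsilon R^2(Y^2+\sqrt n+1)\,\bar\Phi_i$.*

## 5 Discussion

For every $\epsilon\le(nd)^{-2}$, the nonscalar complexity of the Shapley means of a FANOVA GP is $\Theta(nd\log\min\{d,\log(1/\epsilon)\})$. A floating-point guarantee is also attainable in almost linear time.

These results are asymptotic. The constants are large, the method reduces to exact polynomial multiplication when $d<B$, and we report no experiments. When all operations are counted, a factor $\log\beta$ separates our bounds. The lower bound uses kernel values of widely different sizes, and it leaves open whether $O(nd)$ operations suffice for constant $\epsilon$.

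## Appendix A Proofs

### A.1 Two preliminary estimates

For $r\in[2^k,2^{k+1}]$, the number $x=|z_j|r$ is within a factor $2$ of $2^{\kappa_j+k}$. Hence $p_j(1-p_j)=x/(1+x)^2$ lies between $\frac29$ and $2$ times $2^{-|\kappa_j+k|}$. We use only the weaker bounds
$$p_j(1-p_j)\ge\tfrac18\,2^{-|\kappa_j+k|},\qquad U_k/8\le V(r)\le4U_k.\tag{8}$$

Fix $i$. Under $\mathbb P_r$, let the random set $\mathcal T$ contain each $j\ne i$ independently with probability $p_j(r)$, and let $N=|\mathcal T|$. An outcome $\mathcal T$ has probability $|\mathbf z^{\mathcal T}|r^{|\mathcal T|}/\bar P_i(r)$. We claim that
$$\frac{\bar e_{i,q}\,r_q^{q-1}}{\bar P_i(r_q)}=\mathbb P_{r_q}(N=q-1)\ge\frac1{2d^2}\ge2^{-2b}.\tag{9}$$
Indeed, $\mathbb EN=q-\frac12-p_i$ is within $\frac12$ of $q-1$. The law of $N$ is unimodal by Newton's inequalities. If it has a mode at least $q-1$, then
$$\tfrac12\le\mathbb E(q-N)_+\le\mathbb P(N=q-1)\sum_{h=0}^{q-1}(q-h)\le d^2\,\mathbb P(N=q-1).$$
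Otherwise the same argument applies to $\mathbb E(N-q+2)_+\ge\frac12$.

### A.2 Proof of Lemma 6

Take $r=r_q\in[2^k,2^{k+1}]$ with $k$ sparse. The set $\mathcal I=\{j:\kappa_j+k\ge1\}$ is an initial segment of $\mathcal D$. On $\mathcal I$ we have $p_j\ge\frac12$, and outside it $p_j\le\frac23$. So $N'=|(\mathcal T\triangle\mathcal I)\setminus\{i\}|$ is a sum of independent indicators with mean at most $3V(r)\le12B$. Therefore
$$\mathbb P(N'\ge21B)\le2^{-21B}\,\mathbb E2^{N'}\le2^{-21B}e^{12B}\le2^{-3b}.$$

Suppose $N'<21B$ and $\mathcal S=\mathcal T\cup\{i\}$ has size $q$. Then $|\mathcal S\triangle\mathcal I|\le21B$. Thus $|\mathcal I|$ is within $21B$ of $q$, and within $22B$ of $c=B\lfloor q/B\rfloor$. At most $21B+22B$ elements of $\mathcal S$ exceed $c$, so $\mathcal S$ is regular.

By (9), the probability that $\mathcal S$ is irregular, given $N=q-1$, is at most $2^{-b}$. This conditional probability is the sum in the lemma divided by $|z_i|\bar e_{i,q}$. ∎

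### A.3 Proof of Lemma 7

Write $U=U_k$ and $\rho=\rho_l$. Since $U\ge400b$,
$$J\ge20,\qquad bJ^2/2\le U\le bJ^2.\tag{10}$$

**The circle is near the saddle.** The function $V$ changes by a factor of at most $2$ when $r$ doubles, so $V\ge U/16$ on $[2^{k-1},2^{k+2}]$. Each step in the sequence $\rho_{-1},\dots,\rho_{J+1}$ therefore increases $m$ by at least $U\ln2/(16J)\ge bJ\ln2/32\ge1$. Eligibility gives
$$m(\rho_l)-1\le m(r_q)\le m(\rho_{l+1})+1,$$
so $r_q\in[\rho_{l-1},\rho_{l+2}]$. Together with (8) and (10), the same inequalities give
$$|\mathbb E_\rho N-(q-1)|\le\frac{4U\ln2}J+\frac32\le3bJ.\tag{11}$$

The function $\psi(\lambda)=\ln\bar P_i(e^\lambda)-(q-1)\lambda$ is convex, and $\psi'(\ln\rho)=\mathbb E_\rho N-(q-1)$. Hence
$$\psi(\ln\rho)-\psi(\ln r_q)\le3bJ\cdot\frac{2\ln2}J=6b\ln2.$$
Combining this with (9) proves the first inequality.

**The full rule.** Summing over all $M$ nodes gives
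$$\frac1M\sum_tP_i(t)t^{1-q}=\sum_{h\in\mathbb Z}(-1)^h\rho^{hM}e_{i,q+hM}.$$
The terms with $h\ne0$ have total modulus at most $\rho^{1-q}\bar P_i(\rho)\,\mathbb P_\rho(|N-q+1|\ge M)$. By (11), this event forces $|N-\mathbb EN|\ge13bJ$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ yields
$$\mathbb Ee^{\pm(N-\mathbb EN)/J}\le e^{V(\rho)/J^2}\le e^{4b}.$$
The event therefore has probability at most $2e^{-9b}\le\delta$.

**Discarded nodes.** With $s_j$ the sign of $z_j$,
$$\frac{|1+z_jt|^2}{(1+|z_j|\rho)^2}=1-2p_j(1-p_j)(1-s_j\cos\theta).$$
Multiply over $j\ne i$ and use $1-x\le e^{-x}$. The omitted term $p_i(1-p_i)(1-s_i\cos\theta)$ is at most $\frac12$. If (6) fails, (8) gives
$$|P_i(t)|\le e^{1/2-8b}\bar P_i(\rho)\le\delta\bar P_i(\rho).$$
Discarding these nodes changes the rule by at most $\delta\rho^{1-q}\bar P_i(\rho)$. ∎

### A.4 Proof of Lemma 8

**Finding the dense scales.** Between consecutive values of $-\kappa_j$, and beyond the extreme values, $U_k^\pm$ has the form $C2^{-k}+C'2^k$. Here $C,C'\ge0$ are a prefix sum and a suffix sum over the features. By convexity, the dense scales in such an interval are found by walking inwards from its finite ends. This takes $O(d)$ operations in total.

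**Counting nodes.** At a dense scale, choose the sign $s$ with $U_k^s\ge U_k/2$. A kept node satisfies
$$1-s\cos\theta\le128b/U_k\le\min\{0.32,\ 256/J^2\}.$$
The kept nodes thus lie on an arc of angle $O(1/J)$, which contains $O(b)$ nodes. By (10), $bJ\le2U_k\sqrt{b/B}$. So there are $O(d\sqrt{b/B})$ circles and candidate nodes altogether, and we may spend $O(b)$ operations on each. If any node of the scale is kept, (6) also gives $U_k^{-s}\le64b$.

**Four types of feature.** For a kept node $t$ at scale $k$, put $x=z_jt$. We write $1+x=\chi(1+\zeta)$ as follows.

| Type | Condition | $\chi$ | $\zeta$ |
|---|---|---|---|
| small | $\kappa_j+k\le-2$ | $1$ | $x$ |
| large | $\kappa_j+k\ge2$ | $x$ | $1/x$ |
| central | $-1\le\kappa_j+k\le1$ and $s_j=s$ | $4$ | $(x-3)/4$ |

In the first two cases $|\zeta|\le\frac12$. In the third, $|x|\le4$ and $\operatorname{Re}x\ge\frac23|x|$, so $|x-3|^2\le|x|^2-4|x|+9\le9$ and $|\zeta|\le\frac34$. The remaining features are *exceptional*. There are at most $2U_k^{-s}\le128b$ of them, and we treat them directly at each kept node.

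Let $Q$ be a sufficiently large constant multiple of $b$, and define
$$\Lambda(x)=\sum_{h=1}^Q\frac{(-1)^{h-1}\zeta^h}h,\qquad\Gamma(x)=\frac1\chi\sum_{h=0}^{Q-1}(-\zeta)^h.$$
Then $|\Lambda(x)-\log(1+\zeta)|\le4(3/4)^Q$, and $\Gamma(x)$ approximates $(1+x)^{-1}$ with relative error at most $(3/4)^Q$. Both are Laurent polynomials in $x$ with exponents in $[-Q,Q]$. Their coefficients depend only on $Q$ and the type.

**Power sums.** For each dense scale, cut the ordered feature list after the large features and before the small ones. Split every resulting piece by sign. This gives $O(d/B)$ groups, each of a single type at every dense scale. Compute $\sum_jz_j^h$ for $|h|\le Q$ in every group, using $O(d/b)$ tasks of size $O(b)$ on the $z_j$ and their reciprocals.

At each dense scale, the large features form a prefix of the list, the small ones form a suffix, and the central ones form at most three groups. Prefix and suffix sums therefore give the power sums of each type at each dense scale in $O(bd/B)=O(d)$ operations. After this, a sum of $\Lambda(z_jt)$ or $\Gamma(z_jt)$ over one type costs $O(b)$ operations.

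**Step 1.** We have $m(\rho)=d-\sum_j(1+|z_j|\rho)^{-1}$. Apply the expansion $\Gamma$ with $x=|z_j|\rho$, treating every feature that is neither small nor large as central. The required power sums follow from those of the groups. This gives $\hat m_l$ in $O(b)$ operations. Binary search locates it among the integers with $O(\log d)=O(b)$ comparisons. By (11), each circle has $O(bJ)$ eligible orders, so the assignment costs $O(\sum_kbJ^2)=O(d)$.

**Evaluating $P$.** Multiply the exceptional factors by $\prod_j\chi_j$ and by $\exp(\sum_j\Lambda(z_jt))$, where $j$ runs over the other features. The product $\prod_j\chi_j$ consists of a stored prefix product of the $z_j$, a power of $t$ and a power of $4$, so it costs $O(\log d)$. The exponent $\Theta=\sum_j\Lambda(z_jt)$ has modulus $O(d)$. We replace $e^\Theta$ by $(1+2^{-Q}\Theta)^{2^Q}$, which takes $Q$ squarings and has relative error $O(d^22^{-Q})$. The total relative error is at most $\delta$ by the choice of $Q$.

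**Evaluating $W$.** On one circle, $W(t)$ is a power of $t$ times a polynomial of degree $O(bJ)$. Cut this polynomial into $O(J)$ pieces of degree less than $b$. Evaluate each piece at the kept nodes, and combine the values by Horner's rule in $t^b$. Over all circles this takes $O(\sum_kJ^2)=O(d/b)$ tasks, $O(d)$ operations for Horner's rule, and $O(b)$ operations per node.

**Evaluating (7).** For each dense scale, form the moments $\sum_t\omega_tt^h$ for $|h|\le Q$, at cost $O(b)$ per node. A given group is small on an initial segment of the dense scales and large on a final segment, with at most three scales in between. Prefix and suffix sums of the moments therefore give, in $O(b)$ operations per group, the Laurent polynomial
$$z\mapsto\sum_t\omega_t\Gamma(zt),$$
where the sum covers the scales at which the group is not exceptional. Evaluating these polynomials at the members of their groups takes $O(d/b)$ tasks. Finally, add the exceptional terms, of which there are $O(b)$ per node. ∎

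### A.5 Proof of Theorem 2 in exact arithmetic

If $d<B$, no scale is dense and every set is regular, so Step 2 is exact. By (F1) and (F2), it costs $O(d\log^2d)$ operations, $O(d\log d)$ of them nonscalar, or $O(d^2)$ by schoolbook methods. These are within the claimed bounds, since $d<B$ implies $\log d=O(\log\beta)$ in part 1 and $d=O(\beta)$ in part 2. Assume now that $d\ge B$.

**Accuracy.** Let $\rho(q)$ be the radius to which $q$ is assigned. By Lemma 7,
$$\Delta_i:=|z_i|\sum_{q\text{ assigned}}|w_q|\,\rho(q)^{1-q}\bar P_i(\rho(q))\le2^{8b}\bar g_i.$$
Let $\bar W(t)$ be the sum of the moduli of the terms of $W(t)$. Each circle has at most $M$ kept nodes, and $|P_i(t)|\le\bar P_i(|t|)$. Hence
$$|z_i|\sum_t\frac{|P(t)|\,\bar W(t)}{M\,|1+z_it|}\le\Delta_i.\tag{12}$$
Truncation contributes error at most $2^{-b}\bar g_i$ by Lemma 6. Quadrature contributes at most $2\delta\Delta_i$ by Lemma 7. The approximations in Lemma 8 contribute at most $3\delta\Delta_i$ by (12). The total is at most
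$$(2^{-b}+5\cdot2^{-2b})\,\bar g_i\le\epsilon\bar g_i/4.$$

**Cost.** To evaluate (5), multiply the linear factors within each block of $B$ features. Form all $A_c$ and $Z_c$ modulo $t^{43B+1}$ by successive products. For each $c$, one more product, with one factor reversed, gives the sums over $h$ for all values of $h'-h$. This amounts to $O(d/B)$ tasks of size $O(B)$, and (F2) gives the gradient at the same order of cost.

For $B=400b^3$, this count, Lemma 8 and (F1) give $O(d\log^2b)$ operations, $O(d\log b)$ of them nonscalar. For $B=400b$, schoolbook methods give $O(db)$ operations. Since $d\ge B$, we have $b=O(\beta)$. Appendix B completes part 2. ∎

### A.6 Proof of Theorem 3

Apply Theorem 2 to the $n+1$ vectors $\mathbf z^{(a)}$ and substitute the results in (1). This gives the costs and (2).

Write $\|\mathbf u\|_*^2=\mathbf u^\top\Sigma^{-1}\mathbf u$. Positive semidefiniteness of the joint prior covariance gives
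$$\boldsymbol\ell_i\boldsymbol\ell_i^\top\preceq v_i^0\mathbf K\preceq v_i^0(1-1/R)\Sigma.$$
Consequently,
$$\|\boldsymbol\ell_i\|_*^2\le v_i^0,\qquad v_i\ge v_i^0/R.\tag{13}$$

Next, $(z_j^{(a)})^2\le z_j^{(0)}\tilde k_j(x_{aj},x_{aj})$. Cauchy–Schwarz over $\mathcal S$ then gives $\bar g_i(\mathbf z^{(a)};\mathbf w)^2\le v_i^0\mathbf K_{aa}$. Hence $\|\hat{\boldsymbol\ell}_i-\boldsymbol\ell_i\|_*\le\epsilon\sqrt{Rv_i^0}$. The error in the mean is at most $\epsilon Y\sqrt{Rv_i^0}$. The error in the variance is at most $(\epsilon+2\epsilon\sqrt R+\epsilon^2R)v_i^0\le4\epsilon Rv_i^0$. Now (13) gives (3). ∎

### A.7 Proof of Proposition 4

Write $\mathbf z=\mathbf z^{(0)}$ and compute all $v_i^0$ with $\epsilon=0$. For $i\ne j$, we have $v_i^0=v_{ij}^0+z_iC$ and $v_j^0=v_{ij}^0+z_jC$, with $C=\sum_{\mathcal T\subseteq\mathcal D\setminus\{i,j\}}w'_{|\mathcal T|+1}\mathbf z^{\mathcal T}$. Thus
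$$(z_i-z_j)\,v_{ij}^0=z_iv_j^0-z_jv_i^0,$$
which settles the case $z_i\ne z_j$.

Sort $\mathbf z$ to find the classes of equal values. Within a class, all off-diagonal entries agree by symmetry. Choose two members $i,j$ of each nonsingleton class, set $h_i=1$ and $h_j=-1$, and set the other coordinates of $\mathbf h$ to zero. Since $v_{il}^0=z_l\,\partial v_i^0/\partial z_l$, the vector $(\sum_lv_{il}^0h_l)_i$ is a directional derivative. Forward differentiation of the exact program computes it at constant overhead. At a chosen index $i$, the contributions of the other classes cancel, leaving $v_i^0-v_{ij}^0$. ∎

### A.8 Proof of Theorem 5

**Realizing the inputs.** Let feature $j$ take $n+2$ equally likely values: $x_{1j},\dots,x_{nj}$, the value $x_j$, and one more. Map them respectively to the standard basis of $\mathbb R^n$, to the vector $(z_j^{(a)})_a$, and to minus the sum of these $n+1$ vectors. The inner product is a centered kernel with the prescribed values $z_j^{(a)}$. The matrix $\Sigma$ does not depend on those values, and $\mathbf y=\Sigma\mathbf 1$ gives $\boldsymbol\alpha=\mathbf 1$. So every real array of kernel values is a valid input.

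**Parameters.** In this proof, let $m=\lfloor\sqrt\beta\rfloor$, $L=\lfloor d/(2m)\rfloor$ and $\tau=(8m)^{-2m}$. Since $\beta\ge\log_2d$, we can make $m$ large by choosing $d_0$ large. We then have $Lm\ge d/4$ and $\beta\le2\log_2(1/\epsilon)$, so
$$\epsilon nd\le\sqrt\epsilon\le2^{-m^2/4}\le9^{-m}\tau/4.\tag{14}$$
Put $\lambda_s=1+(s-1)/m$ for $1\le s\le m$, and $\Pi=\prod_s\lambda_s$. For $\mathbf u\in\mathbb R^m$, define
$$G(\mathbf u)=\sum_{s=1}^m\prod_{j=1}^m(1-u_j/\lambda_s)^2.$$
The function $G$ vanishes at the permutations of $\boldsymbol\lambda$. If $G(\mathbf u)\le\tau$, then each $\lambda_s$ has some $u_j$ within distance $1/(4m)$. These $m$ neighborhoods are disjoint, so $\mathbf u$ is within $1/(4m)$ of a permutation of $\boldsymbol\lambda$ in every coordinate.

**The instance.** Let $\eta<1$ be a small power of two. Take variables $\mathbf u_{a,l}\in[1,2)^m$ for $1\le a\le n$ and $0\le l<L$. Block $l$ of $\mathbf z^{(a)}$ consists of two copies of $-\eta^l\mathbf u_{a,l}$, and the leftover coordinates are zero. The signs and exponents do not depend on the variables.

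For $q=2ml+h$ with $0\le l<L$ and $1\le h\le2m$, let $E(q)=ml(l-1)+hl$ and
$$\sigma_q^2=\eta^{-E(q)}\,\Pi^{-2l}\sum_s\lambda_s^{-h}.$$
The remaining order variances are zero. The number $E(q)$ is the least power of $\eta$ in a nonzero monomial of degree $q$. It is attained exactly by the sets made of blocks $0,\dots,l-1$ and $h$ features of block $l$.

Suppose the coordinates of every $\mathbf u_{a,l}$ have product $\Pi$. Then, uniformly in the variables as $\eta\to0$,
$$\sum_ig_i(\mathbf z^{(a)};\mathbf w)=\sum_{\mathcal S\ne\varnothing}\sigma_{|\mathcal S|}^2(\mathbf z^{(a)})^{\mathcal S}\longrightarrow\sum_l\big(G(\mathbf u_{a,l})-m\big).$$
In the same way, $\sum_i\bar g_i$ tends to $\sum_l(G(-\mathbf u_{a,l})-m)\le d\,9^m/2$. Fix $\eta$ so small that the first limit is attained within $\tau/(4n)$ and $\sum_i\bar g_i\le d\,9^m$. By (2) and (14), the number $\Xi=nLm+\sum_i\hat\xi_i$ satisfies
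$$\Big|\Xi-\sum_{a,l}G(\mathbf u_{a,l})\Big|\le\tau/2.$$

**Counting components.** Given a tree with nonscalar cost $T$, build a decision tree on $\mathbb R^{nLm}$. It checks that all variables lie in $[1,2)$ and that all the products equal $\Pi$. It then runs the given tree and accepts if $\Xi\le\tau/2$. Its nonscalar cost is $T+O(nd)$.

The tree accepts all $(m!)^{nL}$ points at which every $\mathbf u_{a,l}$ is a permutation of $\boldsymbol\lambda$. Every accepted point has $G(\mathbf u_{a,l})\le\tau$ for all $a,l$. It therefore lies in one of the pairwise disjoint closed boxes of radius $1/(4m)$ around those points. So the accepted set has at least $(m!)^{nL}$ components. By (F3),
$$\frac{nd}4\log\frac me\le nL\log m!\le O(T+nd).$$
For $d_0$ large enough, this gives $T\ge c\,nd\log\beta$. ∎

### A.9 Proof of Theorem 9

The posterior second moment of $f_{\mathcal S}(\mathbf x_{\mathcal S})$ is its squared posterior mean plus its posterior variance. Integrating over $\gamma$ and summing with weights $1/|\mathcal S|$ gives
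$$\bar\Phi_i=\boldsymbol\alpha^\top\mathbf M_i\boldsymbol\alpha+\Phi_i^0-\operatorname{tr}(\Sigma^{-1}\mathbf M_i),\qquad\Phi_i^0=g_i((\tau_j)_j;\mathbf w).$$
One call of Theorem 2 gives entry $(a,a')$ of all the $\mathbf M_i$, and one more gives all the $\Phi_i^0$. The remaining work is $O(n^2d)$.

Each $\mathbf L_j$ is positive semidefinite. By Cauchy–Schwarz, the error in $[\mathbf M_i]_{aa'}$ is therefore at most $\epsilon([\mathbf M_i]_{aa}[\mathbf M_i]_{a'a'})^{1/2}$. Moreover, $[\mathbf L_j]_{aa}\le\tau_j\tilde k_j(x_{aj},x_{aj})$ implies $[\mathbf M_i]_{aa}\le\Phi_i^0\mathbf K_{aa}$. So the error in $\mathbf M_i$ has Frobenius norm at most $\epsilon\Phi_i^0\operatorname{tr}\mathbf K$.

Since $\|\boldsymbol\alpha\|^2\le Y^2/\sigma_{\rm obs}^2$ and $\|\Sigma^{-1}\|_F\le\sqrt n/\sigma_{\rm obs}^2$, both errors are at most $\epsilon R(Y^2+\sqrt n+1)\Phi_i^0$. The argument for (13), applied to each $f_{\mathcal S}(\mathbf x_{\mathcal S})$, gives $\bar\Phi_i\ge\Phi_i^0/R$. ∎

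## Appendix B Numerically Stable Computation

We complete the proof of Theorem 2, part 2. Use $B=400b$, schoolbook products, Horner's rule and directly formed power sums. Let $\mathsf u$ be the unit roundoff. Each stored constant and each real or complex operation has relative error $O(\mathsf u)$ [9, Chapter 3].

**Step 2.** The program and its reverse-mode derivative only add and multiply, starting from the $z_j$, the $\tilde w_q$ and the constants $0$ and $1$. Regarded as polynomials in $\mathbf z$ and $\tilde{\mathbf w}$, the outputs are multilinear and no monomial ever cancels. A nonconstant intermediate result thus enters each monomial at most once, since otherwise a square would appear in the output. Each monomial consequently carries $O(d^2)$ rounding factors, and the error is $O(d^2\mathsf u)\bar g_i$.

**Decisions.** The loads are positive sums and are computed with relative error $O(d\mathsf u)$. The left side of (6) is computed with absolute error $O(d^2\mathsf u)$. The bounds (8), $e^{1/2-8b}\le\delta$ and $0.32\le\frac13$ all hold with a constant factor to spare. The preceding proofs therefore apply to the computed loads and the computed set of kept nodes.

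**Sums of monomials.** Consider $W(t)$, the sums of $\Lambda$ and $\Gamma$ over features, and the sums $\sum_t\omega_t\Gamma(z_it)$. Each is evaluated as a sum of monomials, and no prefix sum is ever subtracted from another. Each monomial carries $(db)^{O(1)}=2^{O(b)}$ rounding factors. So the error is at most $2^{O(b)}\mathsf u$ times the sum of the moduli of the monomials.

For $W(t)$, that sum is $\bar W(t)$. For each nonexceptional type, the moduli of the monomials of $\zeta$ add up to at most $\frac74$, and $|1+x|\le\frac74|\chi|$. The corresponding sum is therefore at most $2^{O(b)}$ for $\Lambda(x)$ and at most $2^{O(b)}/|1+x|$ for $\Gamma(x)$.

**Other quantities.** An exceptional factor has $|x|\le4$ and $|1+x|\ge\sin(\pi/M)$, where $M=O(d)$. It is thus formed with relative error $O(d\mathsf u)$. The same bound holds for $\prod_j\chi_j$. The $Q$ squarings amplify relative errors by $2^{O(b)}$, and a small absolute error in the exponent causes a relative error of the same order in $P(t)$.

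It follows that rounding adds absolute error $2^{O(b)}\mathsf u$ to $\hat m_l$ and relative error $2^{O(b)}\mathsf u$ to $P(t)$. By (12), it changes (7) by at most $2^{O(b)}\mathsf u\,\Delta_i\le2^{O(b)}\mathsf u\,\bar g_i$. Take $\mathsf u=2^{-Cb}$ with $C$ a large absolute constant. Then each $\hat m_l$ stays within $\frac12$ of $m(\rho_l)$, and the total rounding error in $\hat g_i$ is at most $\epsilon\bar g_i/2$. Together with Appendix A.5, this proves part 2. ∎

## Frequently Asked Questions (FAQ)

**Q1: Does the result apply to product games?** Yes. The game $\mathcal S\mapsto\mathbf z^{\mathcal S}$ with positive factors has Shapley values $(1-1/z_i)\,g_i(\mathbf z;\mathbf w)$, where $w_q=(q-1)!\,(d-q)!/d!$. Theorem 2 computes all of them to relative error $\epsilon$ with $O(d\log^2\beta)$ operations, whatever the factors are. By comparison, the certificate in [6] bounds absolute error, and its node count depends on the factors.

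**Q2: Could an exact algorithm be equally fast?** No. By Theorem 5 with $\epsilon=0$, every exact algebraic algorithm needs $\Omega(nd\log d)$ operations. For any fixed $C$, accuracy $d^{-C}$ needs only $O(nd(\log\log d)^2)$.
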